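# GLOBAL CONVERGENCE WITH PROBABILITY ONE OF NONSQUARE BROYDEN UPDATING ALONG REGULAR SOLUTION CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsquare first Broyden update is studied as a means of following the zeros of a $C^2$ map from $\mathbf R^{n+1}$ to $\mathbf R^n$ with one initial Jacobian, one function evaluation per step, and no correctors, line searches, or restarts. With steps of sufficiently small fixed Euclidean length $h\in\{1,\frac12,\frac13,\dots\}$, the iteration is shown to follow any compact regular arc, whatever its length and turning points. The results hold with probability one if the function values carry tiny random errors. In exact arithmetic they hold for almost every map, though not for every map. If the steps are suitably shortened near a nonsingular endpoint, the iterates converge to it. The limiting matrices are parallel transported along the arc, except that their eigenvalues relative to the Jacobian are reflected at a parabola. The root-mean-square residual is $O(h^2)$ if transport alone keeps these eigenvalues strictly inside the parabola, and it has exact order $h^{3/2}$ if transport would carry one outside.

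**Key words.** Broyden's method, least-change secant updates, continuation, homotopy methods, global convergence

**AMS(MOS) subject classifications.** 65H10, 65H20

## 1. Introduction.

Continuation and homotopy methods follow a curve of solutions of

$$F(z)=0,\qquad z=(x,\lambda)\in\mathbf R^n\times\mathbf R,\qquad F:\mathbf R^{n+1}\to\mathbf R^n. \tag{1.1}$$

Much of their cost lies in evaluating and factoring the Jacobian $F'$. An inexpensive alternative is to carry along a matrix $B_k\in\mathbf R^{n\times(n+1)}$ and iterate according to

$$B_ks_k=-F(z_k),\qquad z_{k+1}=z_k+s_k,\qquad B_{k+1}=B_k+\frac{(F(z_{k+1})-F(z_k)-B_ks_k)s_k^T}{s_k^Ts_k}. \tag{1.2}$$

One further scalar condition is needed to fix $s_k$. This is the paradigm iteration of Bourji and Walker [5], with their nonsquare form of the first update of Broyden [6].

The analysis in [5] is local: the iteration starts near the final solution with a good approximation of the final Jacobian. The experiments in [5] suggest something stronger. There a single Jacobian, maintained by updating, served for an entire homotopy curve. Our subject is whether updating alone can be relied on in this way.

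There is good reason for doubt. The Jacobian changes by a large amount along a long curve. Successive steps are nearly parallel, so they carry almost no information about the $n$ normal directions. Bounded deterioration keeps $B_k$ bounded, but it does not keep $B_k$ close to $F'$ or even of full rank, and shorter steps do not improve this estimate. For a general system there is no symmetry or positive definiteness to prevent a breakdown.

We prove that the iteration nevertheless succeeds when its steps have a small fixed Euclidean length $h$. With probability one, it follows every compact arc on which $F'$ has full rank, and no safeguard of any kind is needed. The probability refers either to tiny random errors in the function values or, in exact arithmetic, to an arbitrarily small smooth perturbation of $F$. Some qualification of this kind is necessary.

The explanation is not that $B_k$ approximates $F'(z_k)$; in general it does not. Instead, the update confines the eigenvalues of $B_kF'(z_k)^+$, asymptotically, to the region

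$$\Pi=\{m\in\mathbf C:\ \operatorname{Re}m\ge \tfrac34+(\operatorname{Im}m)^2\}. \tag{1.3}$$

This region plays two roles. Outside it, the linearized iteration is unstable. Inside it and on its boundary, the full nonlinear iteration satisfies an energy inequality. The proof rests on the fact that these two boundaries coincide.

In §2 we define the iteration and prove the energy inequality. In §3 we give the global convergence theorems. In §4 we describe the limits of the matrices and determine the order of the residual. In §5 we treat fixed-point problems, plane curves, and a map for which the exact iteration fails. The more technical arguments are in the Appendix. Our results concern one parameter and steps of prescribed Euclidean length; they do not cover the equal $\lambda$-increments used in the experiments of [5]. They are asymptotic, and we give no explicit threshold for $h$.

We now indicate the closest earlier work. Georg [11] used Broyden updating along a whole curve, in combination with corrector steps; see also [1, Chap. 7]. Walker and Watson [21] and Martínez [18] proved local convergence of secant methods for underdetermined systems. The recent randomized methods of Liu and Luo [17] also have a local theory, and they use Jacobian-vector products. The global theorems for square systems in [13], [16], [19] rely on line searches, special steps, or modified updates. We know of no earlier proof that (1.2) follows a general curve without such devices.

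Several of our tools have antecedents. Proposition 2.1 is the bounded deterioration argument of [7]; similar estimates are standard for projection algorithms in adaptive control [12]. Instabilities that remain hidden and later erupt are known there as bursting [2], and in dynamical systems as delayed loss of stability [20]. To exclude them we compare two nearby runs, as is done for saddle points in [15]. Self-stabilization at a stability boundary has been studied for gradient descent in [10], and limiting flows with several critical eigenvalues are derived by informal or formal arguments in [9], [3].

Our notation is as follows. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and a superscript $*$ for the conjugate transpose. If $B\in\mathbf R^{n\times(n+1)}$ has rank $n$, then $B^+=B^T(BB^T)^{-1}$, and $t(B)$ is the unit null vector of $B$ for which $\det\binom{B}{t(B)^T}>0$. Thus $B^+B=I-t(B)t(B)^T$, and $t(MB)=t(B)$ if $\det M>0$. The letter $C$ denotes constants that may change from line to line but never depend on $h$ or $k$.

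## 2. The iteration and its stability region.

If $B$ has rank $n$ and $|B^+f|<1$, we set

$$U(B,f)=-B^+f+(1-|B^+f|^2)^{1/2}\,t(B).$$

This is the unit vector $u$ with $Bu=-f$ and $t(B)^Tu>0$. It depends smoothly on $(B,f)$. Given a zero $z_0$ of $F$ and step lengths $h_k\in(0,1]$, we take $r_0=0$ and $B_0=F'(z_0)$ and determine

$$\begin{aligned}
s_k&=h_kU(B_k,r_k/h_k),\qquad z_{k+1}=z_k+s_k,\qquad r_{k+1}=F(z_{k+1})+\xi_{k+1},\\
B_{k+1}&=B_k+\frac{(r_{k+1}-r_k-B_ks_k)s_k^T}{s_k^Ts_k}.
\end{aligned}\tag{2.1}$$

The $\xi_k$ are evaluation errors, and we always assume $\xi_0=0$ and $|\xi_{k+1}|\le h_k^3$. When they vanish, (2.1) is (1.2) with $|s_k|=h_k$. Step $k$ is *defined* if $(B_k,r_k/h_k)$ lies in the domain of $U$.

It is convenient to rescale. Put $u_k=s_k/h_k$, $f_{k+1}=r_{k+1}/h_k$, and $\mu_k=h_{k-1}/h_k$, with $f_0=0$ and $\mu_0=1$. Also put

$$A_k=F'(z_k),\qquad J_k=\int_0^1F'(z_k+\theta s_k)\,d\theta+\frac{(\xi_{k+1}-\xi_k)u_k^T}{h_k}.$$

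Then $|u_k|=1$ and

$$B_ku_k=-\mu_kf_k,\qquad B_{k+1}=B_k+f_{k+1}u_k^T,\qquad B_{k+1}u_k=J_ku_k=f_{k+1}-\mu_kf_k. \tag{2.2}$$

We measure the change in the Jacobian over a step by $d_k=\|A_k-J_k\|+\|J_k-A_{k+1}\|$. If $F'$ has Lipschitz constant $\gamma$ along the step and $\mu_k\le2$, then $d_k\le\gamma h_k+18h_k^2$. When $A_k$ has rank $n$, we set

$$M_k=B_kA_k^+\in\mathbf R^{n\times n}.$$

For equal steps, the scaled residuals obey $M_k(f_{k+1}-2f_k+f_{k-1})+2f_k-f_{k-1}=0$ to first order; see (4.3). An eigenvalue $m\ne0$ of $M_k$ thus leads to the characteristic equation

$$m(\zeta-1)^2+2\zeta-1=0. \tag{2.3}$$

Its roots are $\zeta=\omega/(\omega-1)$, where $\omega=\pm\sqrt{1-m}$. Define

$$\chi(m)=2|1-m|+1-2\operatorname{Re}m=4(\operatorname{Re}\omega)^2-1 .$$

The larger modulus of the two roots is less than, equal to, or greater than one according as $\chi(m)$ is negative, zero, or positive. The region (1.3) is $\Pi=\{\chi\le0\}$.

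For $M\in\mathbf R^{n\times n}$, let $\chi(M)$ be the maximum of $\chi$ over the eigenvalues of $M$. This is continuous in $M$. Since $\chi(m)\ge3-4\operatorname{Re}m$,

$$\chi(M)\le1\quad\text{implies}\quad\det M\ge2^{-n}. \tag{2.4}$$

Both estimates of this section come from one identity. By (2.2),

$$B_k-MJ_k=(B_{k+1}-MJ_k)-f_{k+1}u_k^T,\qquad (B_{k+1}-MJ_k)u_k=(I-M)(f_{k+1}-\mu_kf_k).$$

Hence, for every $M\in\mathbf R^{n\times n}$ and $w\in\mathbf C^n$,

$$\begin{aligned}
|w^*(B_{k+1}-MJ_k)|^2={}&|w^*(B_k-MJ_k)|^2-|w^*f_{k+1}|^2\\
&+2\operatorname{Re}\big\{\overline{w^*f_{k+1}}\;w^*(I-M)(f_{k+1}-\mu_kf_k)\big\}.
\end{aligned}\tag{2.5}$$

**PROPOSITION 2.1.** *If the iterates are defined through index $q$, and $p\le q$, then*

$$\Big(\|B_q-A_q\|^2+\sum_{k=p+1}^q|f_k|^2\Big)^{1/2}\le\|B_p-A_p\|+\sum_{k=p}^{q-1}d_k .$$

*Proof.* Take $M=I$ in (2.5) and sum over an orthonormal basis. This gives $\|B_{k+1}-J_k\|^2+|f_{k+1}|^2=\|B_k-J_k\|^2$. By the triangle inequality, the left side of the assertion grows by at most $d_k$ when $q$ passes from $k$ to $k+1$. □

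Proposition 2.1 bounds the $f_k$, but the steps are sure to be defined only if the $f_k$ are small. The next result provides this. It places no restriction on the number of steps or on the Jordan structure of $M$, and it allows eigenvalues on the boundary of $\Pi$.

**PROPOSITION 2.2.** *Let the iterates be defined through index $q$, let $p\le q$, and let $M\in\mathbf R^{n\times n}$. Suppose that $\|M\|,\|A_p\|\le\Gamma$ and that, for some $\eta\in(0,1]$,*

$$\|B_p-MA_p\|^2\le\eta,\qquad|f_p|^2\le\eta,\qquad\sum_{k=p}^{q-1}d_k\le\eta,\qquad|\mu_k-1|\le\eta\quad(p\le k<q).$$

*Set $S=\sum_{k=p}^q|f_k|^2$. Then, with $C$ depending only on $n$ and $\Gamma$,*

(a) $\|B_q-MA_q\|^2\le C(\eta+S)$;

(b) *if also $\chi(M)\le\eta$, then $S\le C\eta^{2/4^n}$.*

*Proof.* The hypotheses and Proposition 2.1 bound $S$ and all the matrices $A_k,J_k,B_k$ involved. Let $|w|=1$. In (2.5), replace $J_k$ by $A_{k+1}$ on the left and by $A_k$ on the right, and replace $\mu_k$ by one. The error is at most $Cd_k+C\eta|f_k||f_{k+1}|$. Summing gives

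$$|w^*(B_q-MA_q)|^2\le C\eta+\sum_{k=p}^{q-1}\Big(-|w^*f_{k+1}|^2+2\operatorname{Re}\big\{\overline{w^*f_{k+1}}\;w^*(I-M)(f_{k+1}-f_k)\big\}\Big), \tag{2.6}$$

and (a) follows.

For (b), Schur's theorem gives an orthonormal basis $w_1,\dots,w_n$ of $\mathbf C^n$ with

$$w_i^*(I-M)=\varepsilon_iw_i^*+\sum_{j<i}\alpha_{ij}w_j^*,$$

where the coefficients are bounded. The hypothesis on $M$ says that $2|\varepsilon_i|+2\operatorname{Re}\varepsilon_i-1\le\eta$. Set $S_i=\sum_{k=p}^q|w_i^*f_k|^2$. Fix $i$, take $w=w_i$ in (2.6), and write $b_k=w_i^*f_k$. We have

$$\begin{aligned}
&-|b_{k+1}|^2+2\operatorname{Re}\{\varepsilon_i\bar b_{k+1}(b_{k+1}-b_k)\}\\
&\qquad\le(2|\varepsilon_i|+2\operatorname{Re}\varepsilon_i-1)|b_{k+1}|^2+|\varepsilon_i|\,(|b_k|^2-|b_{k+1}|^2).
\end{aligned}$$

The last term telescopes, so these contributions sum to at most $\eta S+C|f_p|^2\le C\eta$. Estimating the terms with $j<i$ by the Cauchy–Schwarz inequality, we obtain

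$$|w_i^*(B_q-MA_q)|^2\le C\Big(\eta+\sum_{j<i}S_j^{1/2}\Big). \tag{2.7}$$

Now sum (2.5) with $I$ in place of $M$. This gives

$$S_i\le C\eta+|w_i^*(B_p-A_p)|^2-|w_i^*(B_q-A_q)|^2 .$$

The two row vectors on the right are bounded. They differ by at most $|w_i^*(B_q-MA_q)|+C\eta^{1/2}$, because

$$(B_q-A_q)-(B_p-A_p)=(B_q-MA_q)-(B_p-MA_p)+(M-I)(A_q-A_p).$$

With (2.7), this yields $S_i\le C(\eta^{1/2}+\sum_{j<i}S_j^{1/4})$. By induction $S_i\le C\eta^{2/4^i}$, and $S=\sum_iS_i$. □

## 3. A global convergence analysis.

We make the following assumption from now on.

**BASIC HYPOTHESIS.** *The map $F:\mathbf R^{n+1}\to\mathbf R^n$ is of class $C^2$, and $F(z_0)=0$.*

A *regular arc* is an injective $C^1$ curve $c:[0,L]\to\mathbf R^{n+1}$ such that $c(0)=z_0$, $F'(c(\sigma))$ has rank $n$, and $c'(\sigma)=t(F'(c(\sigma)))$ for all $\sigma$. It is a $C^2$ curve of zeros of $F$, parametrized by arc length, and we write $\tau=c'$. The partial Jacobian $F_x$ may be singular on the arc, so turning points are allowed. The opposite direction is obtained by changing the sign of one equation.

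Let $\mathbf H=\{1,\frac12,\frac13,\dots\}$. Below, the vectors $Z$ with various subscripts are independent and uniformly distributed in the cube $[-n^{-1/2},n^{-1/2}]^n$. We use either of two hypotheses.

**RANDOM ERROR HYPOTHESIS.** *The map $F$ is fixed, and $\xi_{k+1}=h_k^aZ_{k+1}$ for a fixed exponent $a\ge3$.*

**GENERIC MAP HYPOTHESIS.** *All $\xi_k$ vanish, and*

$$F(z)=F_0(z)+\delta\sum_{j\ge1}2^{-j^2}\sum_{\ell\in\mathbf Z^{n+1}\setminus\{0\}}\psi\big(2^j(z-z_0)-\ell\big)Z_{j\ell}. \tag{3.1}$$

*Here $F_0$ is any fixed map satisfying the basic hypothesis, $\delta>0$, and $\psi$ is a $C^\infty$ function with compact support in $(-1,1)^{n+1}$ that equals one on $[-\frac12,\frac12]^{n+1}$.*

*Remark.* The exponent $a$ may be as large, and $\delta$ as small, as we please. The perturbation in (3.1) is $C^\infty$, vanishes to infinite order at $z_0$, and does not depend on $h$. Each of its derivatives is bounded by a nonrandom multiple of $\delta$. Since $F_0$ is arbitrary, the conclusions below hold in exact arithmetic for almost every $C^r$ map vanishing at $z_0$, $2\le r\le\infty$, in the sense of prevalence [14].

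For a regular arc and steps of fixed length $h$, we set

$$N=\lfloor L/h\rfloor,\qquad\mathcal R(h)=\Big(h\sum_{k=0}^N|F(z_k)|^2\Big)^{1/2},\qquad V=\int_0^L\Big\|\frac{d}{d\sigma}F'(c(\sigma))\Big\|\,d\sigma .$$

**THEOREM 3.1.** *Assume the random error hypothesis or the generic map hypothesis. Then with probability one, the following is true for every regular arc. For all sufficiently small $h\in\mathbf H$, iteration (2.1) with $h_k=h$ is well defined for $0\le k\le N$, and $B_k$, $B_k^+$, and $M_k$ are bounded independently of $k$ and $h$. As $h\to0$ in $\mathbf H$, uniformly in $k\le N$,*

$$z_k=c(kh)+O(h),\qquad u_k=\tau(kh)+o(1),\qquad F(z_k)=o(h), \tag{3.2}$$

$$B_k=M_kA_k+o(1),\qquad\chi(M_k)\le o(1). \tag{3.3}$$

*Furthermore,*

$$\mathcal R(h)\le(V+o(1))\,h^{3/2}. \tag{3.4}$$

*Remark.* By (3.2), a code that calls a corrector only when $|F(z_k)|$ exceeds a fixed multiple of $h$ will never call it if $h$ is small. The updating is essential. With $B_k\equiv B_0$, every step has a positive component along $\tau(0)$, so the iteration cannot follow an arc whose tangent comes to make an obtuse angle with $\tau(0)$.

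*Proof.* The only possible obstruction is a long stretch of very small residuals during which $M_k$ has an eigenvalue well outside $\Pi$. This is made precise in the Appendix under the name of a $K$-lull. By Theorem A.3 and the Borel–Cantelli lemma, the following event has probability one: for every integer $K\ge1$, only finitely many of the runs with $h\in\mathbf H$ contain a $K$-lull. This event does not involve the arc, and we work on it from now on.

Fix a small $\epsilon>0$. By Theorem A.1, for small $h$ the iteration is well defined for $k\le N$, with the stated bounds and with $z_k=c(kh)+O(h)$. Moreover, $|f_k|\le\epsilon$, $|u_k-\tau(kh)|\le C\epsilon$, and for each $k$ there is an $M$ with $\chi(M)\le\epsilon$ and $\|B_k-MA_k\|\le\epsilon$. The last inequality gives $\|M_k-M\|\le C\epsilon$. Since $\epsilon$ is arbitrary and $\chi$ is uniformly continuous on bounded sets, (3.2) and (3.3) follow.

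Finally, $d_k\le h\int_0^1\|F''(z_k+\theta s_k)u_k\|\,d\theta+4h^2$. By (3.2) and the continuity of $F''$, we have $\sum_{k<N}d_k\le V+o(1)$. Proposition 2.1 with $p=0$, together with $|F(z_k)|\le h|f_k|+h^3$, gives (3.4). □

In a homotopy method the goal is the point at which the arc reaches $\lambda=1$. Because Proposition 2.2 allows any number of steps, a single run can be made to converge to that point.

**THEOREM 3.2.** *Under either hypothesis of Theorem 3.1, the following is true with probability one. Let $c$ be a regular arc with $\lambda<1$ on $[0,L)$ and $c(L)=z_*=(x_*,1)$, and let $F_x(z_*)$ be nonsingular. Then for all sufficiently small $h\in\mathbf H$, iteration (2.1) with*

$$h_k=\min\{h,\ h^{1/2}(1-\lambda_k)\} \tag{3.5}$$

*is well defined for $k=0,1,\dots$, the matrices $B_k$ and $B_k^+$ are bounded, and $z_k\to z_*$ r-linearly.*

*Proof.* The last component $b$ of $\tau(L)$ is nonzero because $F_x(z_*)$ is nonsingular, and so it is positive. Hence $1-\lambda\ge(L-\sigma)/C$ at $c(\sigma)$ for all $\sigma\in[0,L]$.

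In the run with fixed steps, $\lambda_N=1+O(h)$. Thus there is a first index $p\le N$ with $1-\lambda_p<h^{1/2}$, and $|z_p-z_*|\le Ch^{1/2}$ by (3.2). The run with steps (3.5) agrees with that run through index $p$. As long as it is defined, $|\lambda_{k+1}-\lambda_k|\le h^{1/2}(1-\lambda_k)$. Therefore $\lambda_k<1$ and $|\mu_k-1|\le2h^{1/2}$.

We claim that every step $k\ge p$ is defined and satisfies $\lambda_{k+1}-\lambda_k\ge bh_k/2$. Suppose this holds for $p\le k<q$. Then $\sum_{k=p}^{q-1}h_k\le2h^{1/2}/b$, so both $|z_q-z_*|$ and $\sum_{k=p}^{q-1}d_k$ are at most $Ch^{1/2}$. By (3.2) and (3.3), Proposition 2.2 applies with $M=M_p$ and with an $\eta$ that tends to zero with $h$ and does not depend on $q$. Consequently

$$|f_q|+\|B_q-M_pF'(z_*)\|=o(1)\quad\text{uniformly in }q .$$

By (2.4), $M_pF'(z_*)$ lies in a fixed compact set of matrices of rank $n$, and $t(M_pF'(z_*))=\tau(L)$. Thus, for small $h$, step $q$ is defined, $B_q$ and $B_q^+$ are bounded, and $u_q=\tau(L)+o(1)$. This proves the claim.

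For $k\ge p$ we now have

$$1-\lambda_{k+1}\le(1-bh^{1/2}/2)(1-\lambda_k),\qquad\sum_{j\ge k}h_j\le\frac2b(1-\lambda_k).$$

So $z_k$ converges r-linearly to a point with $\lambda=1$ that lies within $Ch^{1/2}$ of $z_*$. The limit is a zero of $F$, since $F(z_{k+1})=h_kf_{k+1}-\xi_{k+1}\to0$. As $x_*$ is an isolated zero of $F(\cdot,1)$, the limit is $z_*$ when $h$ is small. □

## 4. The limiting matrices and the order of the residual.

We return to steps of fixed length $h$. Let the columns of $Q(0)$ be an orthonormal basis of $\tau(0)^\perp$, and solve $Q'=-\tau\,(\tau')^TQ$. The columns of $Q(\sigma)$ are then an orthonormal basis of $\tau(\sigma)^\perp$, the parallel frame of Bishop [4]. Set

$$G(\sigma)=F'(c(\sigma))Q(\sigma),\qquad P_k=B_kQ(kh).$$

The matrix $G$ is nonsingular, and $F'(c)=GQ^T$. Parallel transport of the initial Jacobian along the arc produces the matrix $G(0)Q(\sigma)^T$.

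We first derive the recurrences that we need. Suppose that the conclusions of Theorem A.1 hold through index $q$. Then $M_k=P_kG(kh)^{-1}+O(h)$ for $k\le q$. Set $f_{-1}=0$ and

$$\varphi_k=|f_{k-1}|+|f_k|+|f_{k+1}|,\qquad Y_k=\binom{f_k}{f_{k-1}},\qquad\Phi(M)=\begin{bmatrix}2(I-M^{-1})&-(I-M^{-1})\\ I&0\end{bmatrix}.$$

For $0\le k<q$,

$$|B_k\tau(kh)|+|B_{k+1}\tau(kh+h)|\le C(\varphi_k+h), \tag{4.1}$$

$$P_{k+1}-P_k=f_{k+1}(f_{k+1}-f_k)^TG(kh)^{-T}+O(h\varphi_k+h^2), \tag{4.2}$$

$$Y_{k+1}=\Phi(M_k)Y_k+O(\varphi_k^2+h). \tag{4.3}$$

Indeed, (4.1) follows from (2.2) and (A.4). For (4.2), write

$$P_{k+1}-P_k=f_{k+1}u_k^TQ(kh)+B_{k+1}\big(Q(kh+h)-Q(kh)\big).$$

In the first term, use $G(kh)Q(kh)^Tu_k=f_{k+1}-f_k+O(h)$. The second term is $O(h\varphi_k+h^2)$ by (4.1) and the equation for $Q$.

For $k=0$, (4.3) says only that $f_1=O(h)$, which holds because $A_0u_0=0$. For $k\ge1$, (2.2) gives

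$$B_k(u_k-u_{k-1})=-(2f_k-f_{k-1}),\qquad A_k(u_k-u_{k-1})=f_{k+1}-2f_k+f_{k-1}+O(h).$$

Both $u_k-u_{k-1}$ and $B_k-M_kA_k=B_kt(A_k)t(A_k)^T$ are $O(\varphi_k+h)$, and (4.3) follows.

The eigenvectors of $\Phi(M)$ with eigenvalue $\zeta$ are the vectors $(\zeta v,v)$ with $v\ne0$ and $((\zeta-1)^2M+(2\zeta-1)I)v=0$. In particular, $\Phi(M)$ has spectral radius less than one if $\chi(M)<0$.

**THEOREM 4.1.** *Under either hypothesis of Theorem 3.1, the following is true with probability one for every regular arc. Every sequence $h\to0$ in $\mathbf H$ has a subsequence along which, uniformly in $k\le N$,*

$$B_k-P(kh)Q(kh)^T\to0,\qquad h^{-2}\sum_{j\le k}|F(z_j)|^2-\nu[0,kh]\to0 .$$

*Here $\nu$ is a finite measure on $[0,L]$ without atoms, and*

$$P(\sigma)=G(0)+\int_0^\sigma WG^{-T}\,d\nu. \tag{4.4}$$

*For every $\sigma$, the spectrum of $M=PG^{-1}$ lies in $\Pi$. For $\nu$-almost every $\sigma$, the matrix $W$ is a finite sum*

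$$W=\sum_j(1-\zeta_j)v_jv_j^*,\qquad\sum_j|v_j|^2=1, \tag{4.5}$$

*in which $Mv_j=m_jv_j$, $m_j\in\partial\Pi$, and $\zeta_j$ is the root of modulus one of (2.3) with $m=m_j$.*

*Remark.* The limiting matrix is therefore parallel transported, regardless of how the Jacobian changes, except while an eigenvalue of $M$ lies on the parabola. If $m_j$ is simple, the increment (4.4) moves it in the direction $1-\zeta_j$, which is the inward normal to $\partial\Pi$. In particular, the $B_k$ can converge to the Jacobian along the whole arc only if $G$ is constant. We show in §5 that the limit is unique when $n=1$. We do not prove uniqueness for $n>1$.

*Proof.* Let $\Sigma_h$ be the matrix-valued measure with mass $Y_kY_k^T$ at $kh$, $1\le k\le N$. These measures are positive semidefinite and uniformly bounded, so a subsequence converges weakly to some $\Sigma$.

Proposition 2.2(b) with $M=M_p$, together with (3.2) and (3.3), shows that for each small $\eta>0$ and all small $h$,

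$$\sum_{k=p}^q|f_k|^2\le C\eta^{2/4^n}\quad\text{whenever }(q-p)h\le\eta .$$

Hence $\Sigma$ has no atoms, and integrals of a continuous function over $[0,\sigma]$ converge uniformly in $\sigma$. The two diagonal $n\times n$ blocks of $\Sigma$ are equal. Let $\nu$ be the trace of either, and write $d\Sigma=D\,d\nu$ with $D$ positive semidefinite.

The error terms in (4.2) sum to $O(h^{1/2})$ by the Cauchy–Schwarz inequality. Thus $P_k-P(kh)\to0$ uniformly, where $P$ is given by (4.4) with $W=D_{11}-D_{12}$. With (4.1), (3.2), and (3.3), this proves everything except (4.5).

Since $\max_k\varphi_k\to0$ and $\sum_k\varphi_k^2\le C$, (4.3) gives

$$\sum_{k<N}\big\|Y_{k+1}Y_{k+1}^T-\Phi(M(kh))\,Y_kY_k^T\,\Phi(M(kh))^T\big\|\to0 .$$

It follows that $D=\Phi(M)D\Phi(M)^T$ at $\nu$-almost every point. At such a point, write $D=RR^*$ with $R$ of full column rank. Then $\Phi(M)R=RO$ for a unitary matrix $O$. After multiplying $R$ on the right by a unitary matrix, we may take $O$ to be diagonal.

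The columns of $R$ are then eigenvectors $(\zeta_jv_j,v_j)$ of $\Phi(M)$ with $|\zeta_j|=1$. Necessarily $\zeta_j\ne1$, and $Mv_j=m_jv_j$ with $m_j=(1-2\zeta_j)/(\zeta_j-1)^2\in\partial\Pi$. Finally, $D_{11}=\sum v_jv_j^*$ has trace one and $D_{12}=\sum\zeta_jv_jv_j^*$. This gives (4.5). □

Apart from a borderline case, the order of the residual is decided by a number that depends only on $F$ and the arc:

$$\chi_*=\max_{0\le\sigma\le L}\chi\big(G(0)G(\sigma)^{-1}\big).$$

**THEOREM 4.2.** (a) *Let a regular arc have $\chi_*<0$. Then, without either probabilistic hypothesis, iteration (2.1) with $h_k=h$ is well defined for $k\le N$ when $h$ is small, and uniformly in $k$,*

$$F(z_k)=O(h^2),\qquad B_k=G(0)Q(kh)^T+O(h).$$

(b) *Under either hypothesis of Theorem 3.1, with probability one, every regular arc with $\chi_*>0$ satisfies*

$$0<\liminf h^{-3/2}\mathcal R(h)\le\limsup h^{-3/2}\mathcal R(h)\le V\qquad(h\to0\text{ in }\mathbf H).$$

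*Proof.* (a) Let $\mathbf M$ be a compact neighborhood of $\{G(0)G(\sigma)^{-1}:0\le\sigma\le L\}$ on which $\chi<0$. By compactness, $\|\Phi(M)^i\|\le C\vartheta^i$ for all $M\in\mathbf M$ and $i\ge0$, with some $\vartheta\in(0,1)$. Fix a small $\epsilon$. We show by induction that $M_k\in\mathbf M$, starting from $M_0=I$.

Suppose this holds for $k\le q$, where $q<N$. Then no index up to $q$ is a lull, so by Theorem A.1 the indices $0,\dots,q+1$ are $\epsilon$-good. Let $k\le q$ and $T=\lceil h^{-1/3}\rceil$. For $\max\{0,k-T\}\le j<k$ we have $\|M_j-M_k\|\le C\epsilon$ and $\varphi_j\le3\epsilon$. Hence (4.3) gives

$$|Y_{j+1}-\Phi(M_k)Y_j|\le C\epsilon|Y_j|+Ch .$$

In the norm $|Y|'=\sup_i\vartheta^{-i}|\Phi(M_k)^iY|$, this implies $|Y_{j+1}|'\le(\vartheta+C\epsilon)|Y_j|'+Ch$. Take $\epsilon$ so small that $\vartheta+C\epsilon<1$. Since $Y_0=0$ and $(\vartheta+C\epsilon)^T=o(h)$, we get $|Y_k|\le Ch$.

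Now (4.2) yields $\|P_{q+1}-G(0)\|\le C(h+\epsilon^2)$, so $M_{q+1}\in\mathbf M$ if $\epsilon$ and $h$ are small. This completes the induction. The estimate $|Y_k|\le Ch$ then holds for all $k\le N$, and (4.1) and (4.2) finish the proof.

(b) The upper bound is (3.4). If the lower limit were zero, Theorem 4.1 would give a limit with $\nu=0$. Then $P\equiv G(0)$, and the spectrum of $G(0)G(\sigma)^{-1}$ would lie in $\Pi$ for all $\sigma$, contrary to $\chi_*>0$. □

## 5. Some specific problems.

*Fixed points.* Let $g:\mathbf R^n\to\mathbf R^n$ be $C^2$ and map the closed unit ball into its interior. Suppose that $I-g'$ is nonsingular at each fixed point in the ball, and take

$$F(x,\lambda)=x-\lambda g(x)-(1-\lambda)x_0,\qquad z_0=(x_0,0).$$

By the theorem of Chow, Mallet-Paret, and Yorke [8], for almost every $x_0$ in the open ball there is a regular arc from $z_0$ that first meets $\lambda=1$ at its end, at a fixed point of $g$ in the ball. Here $B_0=[\,I,\ x_0-g(x_0)\,]$ requires only a value of $g$.

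Theorem 3.2 therefore has the following consequence. *For almost every $x_0$, under the random error hypothesis, with probability one the iteration (2.1), (3.5) converges to a fixed point of $g$ for all sufficiently small $h\in\mathbf H$. It uses one value of $g$ per step and never evaluates a derivative.*

*Plane curves.* Let $n=1$, and choose the sign of $Q(0)$ so that $G=|\nabla F(c)|$. The real points of $\Pi$ form the interval $[\frac34,\infty)$, and $m=\frac34$ corresponds to $\zeta=-1$. Theorem 4.1 says that $P\ge\frac34G$, that $G\,dP=2\,d\nu$, and that $\nu$ is carried by the set where $P=\frac34G$. These conditions force

$$P(\sigma)=\max\Big\{G(0),\ \tfrac34\max_{[0,\sigma]}G\Big\},\qquad d\nu=\tfrac23P\,dP .$$

Thus no subsequence is needed. Under either hypothesis of Theorem 3.1, with probability one,

$$\lim_{h\to0,\ h\in\mathbf H}\frac{\mathcal R(h)^2}{h^3}=\frac13\max\Big\{0,\ \frac9{16}\max_{0\le\sigma\le L}|\nabla F(c(\sigma))|^2-|\nabla F(z_0)|^2\Big\}.$$

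The order drops from $2$ to $\frac32$ once the length of the gradient exceeds $\frac43$ of its initial value.

*An exceptional map.* We now show that Theorem 3.1 does not hold for every $F$ in exact arithmetic. Let $n=2$. Let $\Theta(\lambda)$ be a smooth family of plane rotations with $\Theta(0)=I$ and $\Theta(\lambda)=-I$ for $\lambda\ge1$. Let $b(\lambda)$ be smooth, zero for $\lambda\le2$, and positive for $\lambda>2$. Take $z_0=0$ and

$$F(x,\lambda)=\Theta(\lambda)x+(b(\lambda),0)^T .$$

The zero curve is $x=(b(\lambda),0)$. It is regular and is oriented by increasing $\lambda$.

While $kh\le2$, the exact iteration has $z_k=(0,0,kh)$ and $B_k=[I,0]$. We claim that afterward, as long as the steps are defined and increase $\lambda$,

$$x_k^{(1)}\le0=x_k^{(2)},\qquad f_k=\binom{\phi_k}{0},\qquad B_k=\begin{bmatrix}\alpha_k&0&\beta_k\\0&1&0\end{bmatrix},\qquad\phi_k,\beta_k\ge0 .$$

Suppose this holds at index $k$, and drop the subscripts. Then $u=(v,0,w)$, where $\alpha v+\beta w=-\phi$ and $\Delta=\alpha w-\beta v>0$. Hence

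$$(\alpha^2+\beta^2)w=\alpha\Delta-\beta\phi,\qquad(\alpha^2+\beta^2)v=-\alpha\phi-\beta\Delta .$$

If $w>0$, the first equation gives $\alpha>0$, and the second then gives $v\le0$. So $x_{k+1}^{(1)}\le0$, $h\phi_{k+1}=b(\lambda_{k+1})-x_{k+1}^{(1)}\ge0$, and $\beta_{k+1}=\beta+\phi_{k+1}w\ge0$. This proves the claim.

The curve has $x^{(1)}>0$ for $\lambda>2$, so (3.2) fails on every arc of length $L>2$. In this example the residual is exactly zero while $M_k$ leaves $\Pi$, and the update has nothing to respond to.

## Appendix.

We prove here the two results on which Theorem 3.1 rests. They use only §2 and the definitions in §3. Throughout, $h_k=h$, $\mu_k=1$, and $T=\lceil h^{-1/3}\rceil$.

For $K\ge1$, let $\mathbf U_K$ be the compact set of pairs $(A,M)\in\mathbf R^{n\times(n+1)}\times\mathbf R^{n\times n}$ with

$$\|A\|,\ \|M\|\le K,\qquad\det AA^T,\ \det M,\ \chi(M)\ge1/K .$$

An index $p$ is a *$K$-lull* if $1\le p\le K/h$, the iterates are defined through index $p+T$, and

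$$|z_k-z_p|\ge h/2\qquad\text{for }0\le k\le p+T,\ k\ne p, \tag{A.1}$$

$$(A_p,M_p)\in\mathbf U_K, \tag{A.2}$$

$$|u_{p-1}-t(A_p)|,\ \ |f_k|,\ \ \|B_k-M_pA_p\|\ \le\ h^{1/7}\qquad\text{for }p\le k\le p+T. \tag{A.3}$$

Given a regular arc, we call an index $k\le N$ *$\epsilon$-good* if the iterates are defined through index $k$, $|z_k-c(kh)|\le\epsilon$, and there is an $M\in\mathbf R^{n\times n}$ with $\chi(M)\le\epsilon$ such that

$$|f_j|\le\epsilon,\qquad\|B_j-MA_j\|\le\epsilon\qquad\text{for }\max\{0,k-T\}\le j\le k .$$

Our first result is deterministic.

**THEOREM A.1.** *For a regular arc, there are positive constants $\epsilon_0$ and $C$ such that for each $\epsilon\in(0,\epsilon_0]$ there are an integer $K$ and an $h_*>0$ with the following property. If $h\le h_*$, $q\le N$, and no index less than $q$ is a $K$-lull, then every $k\le q$ is $\epsilon$-good. For these $k$, step $k$ is defined, $|u_k-\tau(kh)|\le C\epsilon$, and the norms of $B_k$, $B_k^+$, $M_k$, and $M_k^{-1}$ are at most $C$. Furthermore,*

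$$|z_k-c(kh)|\le Ch\quad(k\le q),\qquad|u_k-\tau(kh)|\le C(|f_k|+|f_{k+1}|+h)\quad(k<q). \tag{A.4}$$

*Proof.* In this proof the constants $C$ do not depend on $\epsilon$ or $K$. Write $\tau_k=\tau(kh)$ and $e_k=z_k-c(kh)$. Iterates of index at most $N$ lie within distance $L$ of $z_0$. So, as long as they are defined, $d_k\le Ch$, and Proposition 2.1 gives

$$\|B_k\|\le C,\qquad\sum_k|f_k|^2\le C. \tag{A.5}$$

Choose $\epsilon_0\le1$ so that $F'$ has rank $n$ within distance $2\epsilon_0$ of the arc. Let $k$ be good, with matrix $M$. Then $\|M-M_k\|\le C\epsilon$, so $\|M\|\le C$. By (2.4), $MA_k$ lies in a fixed compact set of matrices of rank $n$, and $t(MA_k)=t(A_k)=\tau_k+O(|e_k|)$. After decreasing $\epsilon_0$, it follows that step $k$ is defined, that $B_k^+$ and $M_k^{-1}$ are bounded, and that

$$\det M_k\ge2^{-n-1},\qquad u_k^Tt(A_k)>0,\qquad|u_k-\tau_k|\le C\epsilon\le\tfrac14. \tag{A.6}$$

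We now use induction on $q$. The index $0$ is good, with $M=I$. Suppose that $0,\dots,q$ are good, that $q<N$, and that none of these indices is a $K$-lull. Then $z_{q+1}$ is defined, and $|e_{q+1}|\le2\epsilon$ for small $h$.

We first prove (A.4) with $q+1$ in place of $q$. Since $A_ku_k=f_{k+1}-f_k+O(h)$, (A.6) gives

$$|u_k-\tau_k|\le C(|f_k|+|f_{k+1}|+h+|e_k|),\qquad k\le q. \tag{A.7}$$

By (A.5), $|F(z_k)|\le Ch$. Expanding $F$ about $c(kh)$ yields $|e_k|\le|\tau_k^Te_k|+Ch+C|e_k|^2$. If $\epsilon_0$ is small, then $|e_k|\le2|\tau_k^Te_k|+Ch$ for $k\le q+1$. Next,

$$e_{k+1}-e_k=h(u_k-\tau_k)+O(h^2),\qquad\tau_k^T(u_k-\tau_k)=-\tfrac12|u_k-\tau_k|^2 .$$

With (A.7), these give

$$|\tau_{k+1}^Te_{k+1}-\tau_k^Te_k|\le Ch\big(|\tau_k^Te_k|+h+|f_k|^2+|f_{k+1}|^2\big).$$

The discrete Gronwall inequality and (A.5) show that $|e_k|\le Ch$ for $k\le q+1$. Together with (A.7), this is (A.4).

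We next show that $|z_k-z_j|\ge h/2$ for $j<k\le q$. Choose $\sigma_0>0$ so that $\tau$ varies by at most $\frac14$ on intervals of length $\sigma_0$. If $(k-j)h\le\sigma_0$, then (A.6) gives $\tau_j^T(z_k-z_j)\ge h/2$. Otherwise $|c(kh)-c(jh)|$ is bounded below, because $c$ is injective, and (A.4) gives the assertion for small $h$.

We now find a recent index $p$ from which Proposition 2.2 can be applied. If $q<T(T+2)$, take $p=0$, for which $M_p=I$. Otherwise, divide the last $T(T+2)$ indices up to $q$ into $T$ consecutive blocks of length $T+2$. By (A.5), one block $\{p-1,\dots,p+T\}$ has $\sum|f_k|^2\le C/T\le Ch^{1/3}$. By (A.4), $u_{p-1}$ and $u_p$ are within $Ch^{1/6}$ of $t(A_p)$. Therefore

$$\|B_p-M_pA_p\|=|B_pt(A_p)|\le|f_p|+C|u_p-t(A_p)|\le Ch^{1/6}.$$

Proposition 2.2(a), with $\eta=Ch^{1/3}$, and the bound $\|A_k-A_p\|\le CTh$ now give $\|B_k-M_pA_p\|\le Ch^{1/6}$ for $p\le k\le p+T$.

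Thus (A.1) and (A.3) hold for small $h$. If $K$ is large, then $p\le K/h$, and all the inequalities in (A.2) hold except possibly the one for $\chi$. Since $p$ is not a $K$-lull, we conclude that $\chi(M_p)<1/K$.

For either choice of $p$, we have $\sum_{k=p}^qd_k\le CT(T+2)h\le Ch^{1/3}$. Once $Ch^{1/3}\le1/K$, both parts of Proposition 2.2 apply from $p$ to any $j\in[p,q+1]$, with $M=M_p$ and $\eta=1/K$. They give

$$|f_j|^2+\|B_j-M_pA_j\|^2\le CK^{-2/4^n}.$$

Choose $K\ge1/\epsilon$ so large that the right side is at most $\epsilon^2$, and then choose $h_*$. Neither choice depends on $q$. Since $p\le\max\{0,q+1-T\}$, the index $q+1$ is good. □

It remains to show that lulls are improbable. The next proposition says that a lull is destroyed by all but an exponentially small change in one component of one function value.

**PROPOSITION A.2.** *Let $A$ have rank $n$, and let $\det M>0$ and $\chi(M)>0$. There are a coordinate vector $v\in\mathbf R^n$ and constants $\rho>0$, $\theta>1$, and $C$ with the following property. Let $(z_k,f_k,B_k)$ and $(\tilde z_k,\tilde f_k,\tilde B_k)$, $p\le k\le p+T$, be two sequences. Suppose that each satisfies $|f_k|\le\rho$ and $\|B_k-MA\|\le\rho$ and, for $k<p+T$,*

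$$u_k=U(B_k,f_k),\qquad z_{k+1}=z_k+hu_k,\qquad B_{k+1}=B_k+f_{k+1}u_k^T .$$

*Set $X_k=(y_k,g_k,D_k)=\big((\tilde z_k-z_k)/h,\ \tilde f_k-f_k,\ \tilde B_k-B_k\big)$. Suppose also that*

$$|g_k-Ay_k|\le\rho|y_k|\quad(k>p),\qquad X_p=\alpha\,(0,v,vu^T),$$

*where $\alpha\in\mathbf R$ and $|u-t(A)|\le\rho$. Then $|\alpha|\le CT\theta^{-T}$.*

*Proof.* Write $t=t(A)=U(MA,0)$. Differentiating $BU=-f$ and $|U|=1$ shows that the derivative of $U$ at $(MA,0)$ in the direction $(D,g)$ is $-A^+M^{-1}(g+Dt)$. Hence, for small $\rho$,

$$|X_{k+1}-\Lambda X_k|\le C\rho|X_k|,$$

where $\Lambda$ is the linear map

$$\Lambda(y,g,D)=(y_+,\ Ay_+,\ D+Ay_+t^T),\qquad y_+=y-A^+M^{-1}(g+Dt).$$

Choose $w\ne0$ with $w^*M=mw^*$ and $\chi(m)>0$, and let $\zeta$ be a root of (2.3) with $|\zeta|>1$. Define

$$\pi(y,g,D)=w^*\Big(\frac{Ay}{\zeta}-\frac{g}{m\zeta}-\frac{Dt}{m(\zeta-1)}\Big).$$

Equation (2.3) is equivalent to $\frac1\zeta-\frac1{m\zeta}-\frac1{m(\zeta-1)}=1$. Substitution then gives

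$$\pi(\Lambda X)=\zeta\,\pi(X),\qquad\pi(0,v,vt^T)=(1-1/\zeta)\,w^*v .$$

Take a coordinate vector $v$ with $w^*v\ne0$, and set $X_*=(0,v,vt^T)$.

Split $X=X'+X''$ according to the invariant subspaces of $\Lambda$ for eigenvalues of modulus greater than one and at most one, respectively. Since $\pi$ vanishes on the second subspace, $X_*'\ne0$. There are numbers $1<\theta_0<\theta<\theta_1$ and norms on the two subspaces such that $|\Lambda X'|\ge\theta_1|X'|$ and $|\Lambda X''|\le\theta_0|X''|$. We scale these norms so that $|X_*''|<|X_*'|$.

If $\rho$ is small, then $|X_p''|\le|X_p'|$ and $|X_p'|\ge|\alpha||X_*'|/2$. Also, $|X_k''|\le|X_k'|$ implies

$$|X_{k+1}''|\le\theta|X_k'|\le|X_{k+1}'|.$$

Hence $|\alpha|\theta^T\le C|X_{p+T}|$. But $|X_{p+T}|\le CT$, because $|y_{p+T}|\le2T$ and the other two components are bounded. □

**THEOREM A.3.** *Assume the random error hypothesis or the generic map hypothesis. For each $K$ there is a $\kappa>0$ such that, for all small $h$, the probability that the run with step length $h$ contains a $K$-lull is at most $\exp(-\kappa h^{-1/3})$.*

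*Proof.* For each $(A,M)\in\mathbf U_K$, take $v$, $\rho$, and $\theta$ from Proposition A.2. Let $\mathbf V$ be the open set of pairs $(\hat A,\hat M)$, with $\hat A$ of rank $n$, for which

$$\|\hat A-A\|,\quad\|\hat M\hat A-MA\|,\quad|t(\hat A)-t(A)|\ <\ \rho/2 .$$

Finitely many such sets cover $\mathbf U_K$. Fix one of them and an index $p\le K/h$. Let $\mathcal E$ be the event that $p$ is a $K$-lull with $(A_p,M_p)\in\mathbf V$. This is a Borel event, since the iterates depend continuously on the data wherever they are defined. For small $h$, all the iterates concerned lie within distance $K+1$ of $z_0$, where $F'$ has a nonrandom Lipschitz constant.

Assume first the random error hypothesis. Fix all random coordinates except $v^TZ_p$, and suppose that two values of this coordinate, differing by $\Delta$, both lead to $\mathcal E$. The two runs have the same $z_p$, $u_{p-1}$, and $B_{p-1}$. So, in the notation of Proposition A.2,

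$$X_p=\alpha\,(0,v,vu_{p-1}^T),\qquad\alpha=h^{a-1}\Delta .$$

For $k>p$ the errors in the two runs are equal, and $g_k=(F(\tilde z_k)-F(z_k))/h$. Both points lie within $Th$ of $z_p$, so

$$|g_k-Ay_k|\le(\rho/2+CTh)|y_k|\le\rho|y_k|$$

for small $h$. The remaining hypotheses of Proposition A.2 follow from (A.3) and the definition of $\mathbf V$. Thus the values of $v^TZ_p$ that lead to $\mathcal E$ form a set of diameter at most $Ch^{1-a}T\theta^{-T}$. By Fubini's theorem, the probability of $\mathcal E$ obeys a bound of the same form.

Now assume the generic map hypothesis. Let $j$ be the least integer with $2^{1-j}\sqrt{n+1}<h/2$, and write $\psi_\ell(z)=\psi(2^j(z-z_0)-\ell)$. The support of $\psi_\ell$ has diameter less than $h/2$. On $\mathcal E$, we have $\psi_\ell(z_p)=1$ for one of at most $Ch^{-n-1}$ lattice points $\ell$, and $\ell\ne0$ by (A.1) with $k=0$. Let $\mathcal E_\ell$ be the corresponding subevent.

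Fix all random coordinates except $v^TZ_{j\ell}$, and suppose that two values differing by $\Delta$ both lead to $\mathcal E_\ell$. By (A.1), in each run the $p$th iterate is the only one of index at most $p+T$ in the support of $\psi_\ell$. Hence the runs again have the same $z_p$, $u_{p-1}$, and $B_{p-1}$, and the two maps agree at all the later iterates concerned. The preceding argument applies with $\alpha=\delta2^{-j^2}h^{-1}\Delta$. It shows that $\mathcal E_\ell$ has probability at most $C2^{j^2}hT\theta^{-T}$.

In both cases, we sum over $p$, over the finite cover, and, where relevant, over $\ell$. The resulting bound is $\exp(C\log^2h)\,\theta^{-T}$, where $\theta>1$ is now the least of finitely many constants. Since $T\ge h^{-1/3}$, the theorem follows. □
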